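\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\NW}{\mathsf{NW}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\dv}{\mathsf{div}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{An Approximation Scheme for Nash Welfare\\ with Few Types of Gross Substitutes Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far agents may be from having one common additive valuation before maximum Nash welfare (MNW) ceases to admit an approximation scheme. We give a randomized PTAS, in the value oracle model, for agents with monotone \emph{gross substitutes} valuations in two settings: $n$ symmetric agents with \emph{any sublinear number $o(n)$ of distinct valuations}, and agents with arbitrary weights and constantly many distinct valuations. To our knowledge, the first result is new even for additive valuations, where a PTAS was known for a constant number of valuations. The second answers a question of Garg, Husi\'c, Murhekar and V\'egh, who posed it for additive valuations.

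The bound $o(n)$ is sharp: for every constant $\gamma>0$, the problem is APX-hard for symmetric agents with $\gamma n$ distinct additive valuations. We also show that value queries do not allow an FPTAS for two symmetric agents with the same gross substitutes valuation.

The scheme rounds the configuration LP with almost no loss. It rests on a new dependent rounding theorem for gross substitutes valuations, and on a regularity lemma that takes the place of rounding the values of goods.
\end{abstract}

\section{Introduction}
The Nash welfare of an allocation of indivisible goods is the geometric mean of the agents' utilities, weighted by their entitlements. Its maximizers have strong fairness and efficiency properties~\cite{CKMPSW}, but maximizing it is APX-hard already for symmetric agents with additive valuations~\cite{Lee}. Constant factors are now known in great generality. For additive valuations, Feng and Li~\cite{FL} obtained the factor $e^{1/e}+\eps$ with arbitrary weights, and Viswanathan~\cite{Vis} went below $e^{1/e}$ for symmetric agents. Following work on Rado valuations~\cite{GHV}, constant factors were obtained for all submodular valuations, also with arbitrary weights~\cite{FHLZ,BFHLZ}.

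Much less is known about when one can come arbitrarily close to the optimum. Nguyen and Rothe~\cite{NR} gave a PTAS for symmetric agents with identical additive valuations. Garg, Husi\'c, Murhekar and V\'egh~\cite{GHMV} extended it to arbitrary weights, and gave an FPTAS for constantly many additive agents. They asked what happens when there are constantly many \emph{types}, that is, distinct valuations. For symmetric additive agents, Nguyen, Elbassioni and Rothe found a PTAS in this case; see Nguyen and Elbassioni~\cite{NE}, who extend it to $p$-means. These results leave open two larger questions. How many types can an approximation scheme tolerate? And is additivity needed?

We show that for symmetric agents, \emph{every sublinear} number of types admits a randomized PTAS, while no linear number does unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In other words, a $(1-\eps)$-approximation is possible as soon as the average type has a large enough constant number of agents. For arbitrary weights we obtain a randomized PTAS for constantly many types. Both statements follow from Theorem~\ref{thm:main}, and both hold for all monotone gross substitutes valuations. This class contains additive valuations, additive valuations under a matroid constraint, and assignment (OXS) and Rado valuations. We know of no earlier approximation scheme for MNW with this class, even for identical symmetric agents. The results do not extend to submodular valuations, for which the problem is APX-hard with constantly many agents~\cite{GKK}. Finally, we show that the FPTAS of~\cite{GHMV} has no analogue for gross substitutes. Table~\ref{tab:results} summarizes the picture.

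\begin{table}[ht]
\centering\small
\begin{tabular}{|l||l|l|}\hline
\textbf{Instance Type} & \textbf{Symmetric} & \textbf{Asymmetric}\\\hline\hline
Additive, one type & PTAS \cite{NR} & PTAS \cite{GHMV}\\\hline
Additive, $O(1)$ types & PTAS, see \cite{NE} & PTAS \textbf{(Cor~\ref{cor:ptas})}\\\hline
GS, $O(1)$ types & PTAS \textbf{(Cor~\ref{cor:ptas})} & PTAS \textbf{(Cor~\ref{cor:ptas})}\\\hline
Additive or GS, $o(n)$ types & PTAS \textbf{(Cor~\ref{cor:ptas})} & PTAS for bounded weight ratio \textbf{(Cor~\ref{cor:ptas})}\\\hline
Additive, $\gamma n$ types & APX-hard \textbf{(Thm~\ref{thm:apx})} & APX-hard \textbf{(Thm~\ref{thm:apx})}\\\hline
GS, one type, $n=2$ & No FPTAS \textbf{(Thm~\ref{thm:nofptas})} & No FPTAS \textbf{(Thm~\ref{thm:nofptas})}\\\hline
\end{tabular}
\caption{Approximation schemes for MNW. GS stands for gross substitutes valuations given by value oracles. The new schemes are randomized.}\label{tab:results}
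\end{table}

Several earlier ideas enter the proof. The configuration LP for Nash welfare is due to Feng and Li~\cite{FL}. Reserving the most valuable unit of an agent's fractional bundle is as in~\cite{ST,FHLZ}. Sorting bundles by the agents' weights is a fractional form of~\cite[Lemma~1]{GHMV}. Our rounding theorem breaks long exchange paths into pieces, as do Lee, Sviridenko and Vondr\'ak~\cite{LSV} and Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ} for matroid intersection. Unlike the rounding of~\cite{CVZ}, it handles gross substitutes objectives and serves designated players with certainty, which is needed because one empty bundle makes the Nash welfare zero. The robust distributions of Section~\ref{sec:coarse} are modeled on the ``good sets'' in the stable regularity lemma of Malliaris and Shelah~\cite{MalS}.

\section{Preliminaries}
\paragraph{Problem instance.}
There is a set $N$ of $n$ agents and a set $M$ of $m$ goods. Agent $i$ has a rational weight $\eta_i>0$, with $\sum_i\eta_i=1$, and a monotone valuation $v_i:2^M\to\mathbb Z_{\ge0}$ with $v_i(\emptyset)=0$, given by a value oracle. The agents are \emph{symmetric} if their weights are equal. The input includes a partition of $N$ into \emph{types}, and agents of one type have the same valuation. The size $|I|$ of an instance is $n+m$ plus the bit length of the weights and of the numbers $v_i(M)$. We write $v(j)=v(\{j\})$, $S+j=S\cup\{j\}$ and $v(S\mid C)=v(S\cup C)-v(C)$. Logarithms are natural.

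\paragraph{Maximum Nash Welfare.}
An \emph{allocation} $\x$ consists of disjoint bundles $\x_i\subseteq M$. Unallocated goods can be handed out arbitrarily at the end. Its Nash welfare is $\NW(\x)=\prod_i v_i(\x_i)^{\eta_i}$, and $\OPT$ denotes the maximum. We assume $\OPT>0$, as otherwise every allocation is optimal. A \emph{randomized PTAS} returns, for each fixed $\eps>0$ and in polynomial time, an allocation with $\NW(\x)\ge(1-\eps)\OPT$ with probability at least $1/2$. As usual, we assume that explicit rational distributions can be sampled exactly.

\paragraph{Gross substitutes.}
An \emph{exchange} between sets $X$ and $Y$ is a set $e\subseteq X\sd Y$ that consists either of one good, or of one good from each of $X\setminus Y$ and $Y\setminus X$. A valuation $v$ is \emph{gross substitutes} (GS) if and only if for all $X,Y$ and $j\in X\setminus Y$ there is an exchange $e\ni j$ with
\begin{equation}\label{eq:gs}
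v(X\sd e)+v(Y\sd e)\ge v(X)+v(Y);
\end{equation}
see~\cite{FY}. If $|X|\le|Y|$, one can take $|e|=2$~\cite{MurS}. A GS valuation $v$ is submodular, and $v(\cdot\mid C)$ and $S\mapsto v(S\cap A)$ are again GS~\cite{PL}.

Let $g_h(X)=\max\{v(Y):Y\subseteq X,\ |Y|\le h\}$. We need three consequences of~\eqref{eq:gs}.

\begin{lemma}\label{lem:gs}
Let $v$ be GS and $\tau,\delta\ge0$.
\begin{enumerate}
\item[(a)] For any $X,Y$, one can efficiently partition $X\sd Y$ into exchanges $e$ such that $\sum_e\big(v(X\sd e)-v(X)\big)\ge v(Y)-v(X)$.
\item[(b)] If $v(j\mid H)\le\tau$ for all $j\in T$, then $v(T\mid H\cup C)\ge v(T\mid H)-|C|\tau$ for every $C$.
\item[(c)] If $|H|<h$, $Z\ne\emptyset$, and $v(H+j)<v(H+x)-\delta$ for all $j\in Z$, then $g_h(Z)<g_h(Z+x)-\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Inequality~\eqref{eq:gs} is symmetric in $X$ and $Y$. So if $X\ne Y$, some exchange satisfies $v(X\sd e)-v(X)\ge v(Y)-v(Y\sd e)$. Recurse on $X$ and $Y\sd e$.

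(b) The hypothesis persists when $H$ grows. By induction and by passing to $v(\cdot\mid H)$, we may assume $H=\emptyset$ and $C=\{x\}$. We must show $v(x)+v(T)\le\tau+v(T+x)$. This is clear if $x\in T$. Otherwise apply~\eqref{eq:gs} to $X=\{x\}$ and $Y=T$. The set $X\sd e$ is empty or a single good of $T$, and $Y\sd e\subseteq T+x$.

(c) The hypothesis and monotonicity give $x\notin H\cup Z$ and $v(H)<v(H+x)-\delta$. Let $Y\subseteq Z$ attain $g_h(Z)$. Apply~\eqref{eq:gs} to $X=H+x$, $Y$ and $x$, taking $|e|=2$ if $|Y|=h$. Then $v(X\sd e)<v(X)-\delta$, so $v(Y\sd e)>v(Y)+\delta$. The set $Y\sd e\subseteq Z+x$ has at most $h$ goods.
\end{proof}

\paragraph{Fractional allocations.}
The \emph{marginal vector} of a random set $S$ is $(\Pr[j\in S])_{j\in M}$. For $z\in[0,1]^M$, let $u^+(z)$ be the maximum of $\E\,u(S)$ over random sets with marginal vector $z$. We will allocate goods to auxiliary \emph{players}. A \emph{fractional allocation} gives each player $a$ a vector $z_a\ge0$, such that the \emph{load} $\sum_a z_{aj}$ of each good $j$ is at most one.

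\begin{lemma}\label{lem:integral}
Given GS valuations $u_a$ and a rational fractional allocation $z$, one can compute in polynomial time a distribution over allocations $O$ such that, for every $a$, the bundle $O_a$ has marginal vector $z_a$ and $\E\,u_a(O_a)=u_a^+(z_a)$.
\end{lemma}
\begin{proof}
We use the following classical fact~\cite{KC,Mur,PL}. For any real additive functions $p_a$, the maximum of $\sum_a(u_a(O_a)-p_a(O_a))$ over allocations can be found in polynomial time, and it equals the maximum of $\sum_a(u_a^+(z'_a)-p_a\cdot z'_a)$ over fractional allocations $z'$.

Consider the LP that maximizes $\E\sum_a u_a(O_a)$ over distributions with marginals $z$. Its dual minimizes $q+\sum_a p_a\cdot z_a$ subject to $q\ge\sum_a(u_a(O_a)-p_a(O_a))$ for all $O$. The fact gives a separation oracle, so the ellipsoid method solves the LP. It also shows that the optimum is at least $\sum_a u_a^+(z_a)$. Since $\E\,u_a(O_a)\le u_a^+(z_a)$ for each $a$, equality holds for each $a$.
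\end{proof}

\section{PTAS for Few Types of Agents}\label{sec:ptas}

The \emph{diversity} $\dv(A)$ of a set $A\subseteq N$ is the sum, over the types that meet $A$, of the largest weight of an agent of that type in $A$. For symmetric agents of $k$ types, $\dv(N)=k/n$.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there are $\kappa>0$ and a randomized algorithm with the following guarantee. Given an instance with GS valuations and a set $N_0\subseteq N$ with $\dv(N\setminus N_0)\le\kappa$, it runs in time $|I|^{O_\eps(1+|N_0|)}$, and with probability at least $1/2$ returns an allocation with $\NW(\x)\ge(1-\eps)\OPT$.
\end{theorem}

\begin{corollary}\label{cor:ptas}
The MNW problem with GS valuations admits a randomized PTAS in each of the following cases.
\begin{enumerate}
\item[(a)] There are at most $k(n)$ types, for a fixed function $k(n)=o(n)$, and any two weights are within a fixed constant factor.
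\item[(b)] The number $k$ of types is a constant, and the weights are arbitrary.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) We have $\dv(N)=O(k(n)/n)$. If $\dv(N)\le\kappa$, take $N_0=\emptyset$. Otherwise $n$ is bounded in terms of $\eps$, and we take $N_0=N$. (b) Take $N_0=\{i:\eta_i>\kappa/k\}$, which has at most $k/\kappa$ agents.
\end{proof}

Schemes for additive valuations round the values of large goods, so that goods of equal rounded value become interchangeable. This is not available here. A good has no single value under a GS valuation, and with many types no two goods need look alike. We instead solve the configuration LP first and look for interchangeable goods within its solution.

Near-optimality of that solution forces agents of the same type and similar weight to use essentially a constant number of classes of bundles, apart from single goods. We split a bundle into a \emph{head} of bounded size and a \emph{tail} of goods with small marginal values. Heads fall into families within which the goods can be recombined almost freely. Tails can all be valued by one GS valuation under which every good is small. One application of the following rounding theorem then distributes all the goods.

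\subsection{Rounding Fractional Allocations}

We consider two kinds of players. A \emph{unit} player has the GS valuation $\min\{1,|S|\}$ and a vector $z_a$ whose entries sum to one. A \emph{flexible} player has an arbitrary GS valuation $u_a$ and an integer parameter $L_a\ge7$.

\begin{theorem}\label{thm:round}
Given a rational fractional allocation $z$ to unit and flexible players, one can sample, in time polynomial in the input size and $\max_a L_a$, an allocation $R$ with $R_a\subseteq\supp z_a$ and the following properties.
\begin{enumerate}
\item[(i)] Each unit player $a$ receives exactly one good, which is $j$ with probability $z_{aj}$.
\item[(ii)] Let $a$ be flexible, with $u_a(j)\le\theta$ for all $j\in\supp z_a$. For every positive $c\ge3L_a^2\theta$,
\[\E\left[\frac{c+u_a^+(z_a)}{c+u_a(R_a)}\right]\le1+\frac7{L_a}.\]
\item[(iii)] Let $a$ be flexible and let $\mathcal F$ be a family of $h$-element sets. The probability that $R_a$ contains a set of at least $3L_ah$ goods, all of whose $h$-element subsets lie in $\mathcal F$, is at most $h!\,2^h\sum_{F\in\mathcal F}\prod_{j\in F}z_{aj}$.
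\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal D$ be the distribution of Lemma~\ref{lem:integral} for $z$. In that lemma a unit player always gets exactly one good, because both its expected value and its expected number of goods equal one.

We run a Markov chain on allocations. Its initial state is a sample from $\mathcal D$ in which the bundles of the flexible players have been emptied. A step from $R$ to $R'$ is as follows.
\begin{enumerate}
\item Draw $O\sim\mathcal D$. For each player $a$, partition $R_a\sd O_a$ into exchanges by Lemma~\ref{lem:gs}(a), using at most one exchange for a unit player. Each exchange \emph{removes} at most one good from $R_a$ and \emph{inserts} at most one. Draw an arc $e\to e'$ when $e'$ inserts the good that $e$ removes. The components of this digraph are paths and cycles.
\item For each component and each flexible player $a$, number consecutively along the component those exchanges of $a$ that remove a good. \emph{Mark} the ones in a uniformly random residue class modulo $L_a$. For each marked exchange $e$, removing a good $j$ say, give $a$ an \emph{extra} exchange $\{j\}$. If an arc leaves $e$, let it leave the extra exchange instead. Call the resulting components \emph{pieces}.
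\item There are at most $3m$ exchanges in all. Pad the list of pieces with empty ones to length $3m$, choose a piece $P$ uniformly, and put
\[z'_a=\one_{R_a}+\frac1{3m}\sum_{e\in P\text{ belonging to }a}\big(\one_{R_a\sd e}-\one_{R_a}\big).\]
Sample $R'$ from the distribution of Lemma~\ref{lem:integral} for $z'$.
\end{enumerate}
The vector $z'_a$ is a convex combination of $\one_{R_a}$ and the vectors $\one_{R_a\sd e}$. Each good is inserted by at most one exchange, and a good inserted in $P$ is either unallocated in $R$ or removed in $P$. Hence $z'$ is a fractional allocation. The vectors of unit players still sum to one, so these players hold one good at all times.

Let $\lambda=1/(9m^2)$ and $T=m\max_aL_a/\lambda$. We output the state after $T_0$ steps, with $T_0$ uniform in $\{0,\dots,T-1\}$. Goods enter $R_a$ only from $O_a$, so $R_a\subseteq\supp z_a$.

\emph{Proof of (i).} A unit player has no extra exchanges. Thus $\E[\one_{R'_a}\mid R]=(1-\lambda)\one_{R_a}+\lambda z_a$, and its marginal vector remains $z_a$.

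For the other two parts, fix a flexible player $a$ and write $L=L_a$ and $u=u_a$. Conditionally on the past,
\begin{equation}\label{eq:rates}
\Pr[j\in R'_a]=\lambda z_{aj}\ \ (j\notin R_a),\qquad
\Pr[j\notin R'_a]=\lambda(1+1/L)(1-z_{aj})\ \ (j\in R_a).
\end{equation}
A marked exchange is the last one of its piece. So a piece contains at most $2L-1$ of the numbered exchanges of $a$, where the factor two allows for wrapping around a cycle. It also contains at most one extra exchange, and at most one exchange that removes nothing. Therefore \emph{at most $3L$ goods enter $R_a$ in a step, and at most $3L$ leave}.

\emph{Proof of (ii).} Let $\mu=u^+(z_a)$, $U=u(R_a)$ and $\Delta=u(R'_a)-U$. Order $R_a$ arbitrarily, and let $q_j$ be the marginal value of $j$ given its predecessors. Then $\sum_jq_j=U$, and by submodularity deleting a set $Z$ from $R_a$ loses at most $\sum_{j\in Z}q_j$.

By Lemma~\ref{lem:integral}, given $O$ and the marks, the expectation of $\Delta$ is at least $\lambda$ times the sum of $u(R_a\sd e)-U$ over all exchanges $e$ of $a$. The original exchanges contribute at least $u(O_a)-U$. An extra exchange $\{j\}$ is present with probability at most $1/L$ and contributes at least $-q_j$. With $\Delta^-=\max\{0,-\Delta\}$, this and~\eqref{eq:rates} give
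\[\E[\Delta\mid R]\ge\lambda\big(\mu-(1+1/L)U\big),\qquad \E[\Delta^-\mid R]\le2\lambda U.\]
Let $y=\Delta/(c+U)$. Since $|\Delta|\le3L\theta$, we have $|y|\le1/L$, and so
\[\log(1+y)\ge y-y^2\ge y-|y|/L=(1-1/L)y-(2/L)y^-.\]
Writing $\Phi=(c+\mu)/(c+U)$, we obtain
\[\E\left[\log\frac{c+u(R'_a)}{c+U}\,\Big|\,R\right]\ge\lambda\,\frac{(1-1/L)\mu-(1+4/L)U}{c+U}\ge\lambda\big((1-1/L)\Phi-1-4/L\big).\]
Sum this over $T$ steps and take expectations. The left side telescopes to at most $\log(1+m\theta/c)\le m$. For the output state we get $(1-1/L)\E\,\Phi\le1+4/L+m/(\lambda T)\le1+5/L$. As $L\ge7$, this implies $\E\,\Phi\le1+7/L$.

\emph{Proof of (iii).} Fix $T_0$. The \emph{birth} of a good in the final bundle is the last step at which it entered. At most $3L$ goods share a birth. So the event in (iii) implies that some $F\in\mathcal F$ lies in $R_a$ and has pairwise distinct births.

Fix $F$, and let $F'$ consist of its goods with $z_{aj}\le1/2$. Fix an ordering $j_1,\dots,j_r$ of $F'$ and steps $s_1<\dots<s_r<s_{r+1}=T_0+1$. If each $j_\ell$ has birth $s_\ell$, then $j_\ell$ enters at step $s_\ell$ and does not leave at any step strictly between $s_\ell$ and $s_{\ell+1}$. These requirements concern distinct steps. By~\eqref{eq:rates}, they all hold with probability at most
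\[\prod_{\ell=1}^r\lambda z_{aj_\ell}(1-\lambda/2)^{s_{\ell+1}-s_\ell-1}.\]
Summing over the gaps $s_{\ell+1}-s_\ell\ge1$ and over the orderings gives at most $r!\prod_{j\in F'}2z_{aj}\le h!\prod_{j\in F}2z_{aj}$. A union bound over $\mathcal F$ finishes the proof.
\end{proof}

\subsection{Key Definitions}

We assume that $1/\eps\ge20$ is an integer and prove Theorem~\ref{thm:main} with $40\eps$ in place of $\eps$. Set
\[K=\frac3{\eps^2},\qquad \rho=\frac{\eps}{4K^2},\qquad \xi=\frac{\eps\rho}4,\qquad \omega=\frac{\eps\rho^2}{128K},\qquad \Lambda=\frac{30}\eps.\]
The constant $\kappa$ is fixed at the end of Section~\ref{sec:coarse}, and no other constant depends on it.

The \emph{greedy order} of a bundle $S$ repeatedly picks a remaining good of largest marginal value, breaking ties by index. Let $d_S(j)$ be the marginal value of $j$ when it is picked. These numbers are non-increasing along the order and sum to $v(S)$.

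\paragraph{The linear program.}
Call the agents of $N_0$ \emph{heavy} and the others \emph{light}. For each heavy agent $i$, guess the set $H_i$ of the first $K$ goods in the greedy order of her bundle in a fixed optimal allocation, or the whole bundle if it is smaller. There are at most $(m+1)^{K|N_0|}$ guesses. We only consider disjoint sets $H_i$ with $v_i(H_i)>0$. Give $H_i$ to $i$, let $M'$ be the set of remaining goods, and put
\[A_i=\{j\in M':v_i(j\mid H_i)\le v_i(H_i)/K\}.\]
Let $f_i(S)=v_i(H_i\cup(S\cap A_i))$ for heavy agents and $f_i=v_i$ for light agents. The configuration LP has a variable $y_{iS}\ge0$ for each $S\subseteq M'$ with $f_i(S)>0$:
\[\LP=\max\Big\{\sum_{i,S}\eta_iy_{iS}\log f_i(S)\ :\ \sum_Sy_{iS}=1\ \ (i\in N),\quad \sum_i\sum_{S\ni j}y_{iS}\le1\ \ (j\in M')\Big\}.\]
For the correct guess, the rest of the optimal bundle of a heavy agent $i$ lies in $A_i$, so $\LP\ge\log\OPT$.

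\begin{lemma}\label{lem:lp}
If the LP is feasible, a solution $y$ of value at least $\LP-\xi$ can be found in time $|I|^{O_\eps(1)}$.
\end{lemma}
\begin{proof}
We follow~\cite{FL}. The LP is feasible exactly when the light agents can be matched to goods of $M'$ that they value positively. Such a matching gives initial columns. The dual minimizes $\sum_jp_j+\sum_iq_i$ subject to $p\ge0$ and $p(S)+q_i\ge\eta_i\log f_i(S)$.

Shioura~\cite{Shi} gives a PTAS for maximizing a GS valuation, given by a value oracle, under a budget constraint. Apply it to $f_i-f_i(\emptyset)$ and search over the budget by bisection. For each power $W$ of $1+\xi/4$ in $[1,f_i(M')]$, this yields a set $S$ with $f_i(S)\ge W/(1+\xi/4)$ and $p(S)\le\min\{p(S'):f_i(S')\ge W\}$. If none of these sets gives a violated constraint, then raising each $q_i$ by $\eta_i\xi/2$ makes the dual solution feasible. The ellipsoid method with this oracle therefore generates polynomially many columns on which the primal optimum is within $\xi$ of $\LP$. The spare $\xi/2$ covers the search over the objective value and the rational approximation of logarithms.
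\end{proof}

Fix such a $y$. We will twice use the fact that \emph{replacing bundles in $y$, without increasing any load, cannot raise the objective by more than $\xi$}.

\begin{definition}[Groups]
Within each type, let $\bar\eta$ be the largest weight of a light agent. For $s\ge0$, the light agents of the type with weight in $(2^{-s-1}\bar\eta,2^{-s}\bar\eta]$ form a \emph{group} $G$, and $w_G=2^{-s}\bar\eta$. Let $y^G=\sum_{i\in G}y_i$, a measure on bundles of total mass $|G|$.
\end{definition}

When we discuss a group, $v$ denotes its valuation. Since $\dv(N\setminus N_0)\le\kappa$,
\begin{equation}\label{eq:groups}
\sum_Gw_G\le2\kappa\qquad\text{and}\qquad\sum_Gw_G|G|\le2.
\end{equation}

\begin{definition}[Outliers]
A bundle $S$ in the support of $y^G$ is \emph{simple} if its best good has value at least $(1-\eps)v(S)$, and \emph{composite} otherwise. Let $t_G$ be a median of $v(S)$ under $y^G$ restricted to composite bundles, if there are any. A composite bundle is an \emph{outlier} if $v(S)\notin[t_G/\Lambda,\Lambda t_G]$. Let $o_G$ be the mass of the outliers.
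\end{definition}

\begin{lemma}\label{lem:outliers}
$\sum_Gw_Go_G\le2\xi$.
\end{lemma}
\begin{proof}
A composite bundle $S$ has a partition into $S_1,S_2$ with $v(S_1)\ge v(S)/2$ and $v(S_2)\ge\eps v(S)$. Indeed, its shortest greedy prefix of value at least $\eps v(S)$ is a single good or has value below $2\eps v(S)$. In both cases the complement has value at least $\eps v(S)$, by subadditivity. Let $S_1$ be the more valuable part.

At least $o_G/2$ of the outlier mass lies on one side of the median. Pair it with an equal composite mass at the median or on its other side. Each pair consists of bundles $S,S'$ with $v(S)\ge\Lambda v(S')$. Replace $S$ by $S_1$ and $S'$ by $S_2$. No load increases, and per unit of paired mass the objective gains at least $\frac{w_G}2\log(\eps\Lambda)-w_G\log2\ge w_G$. Doing this in all groups gives $\sum_Gw_Go_G/2\le\xi$.
\end{proof}

\begin{definition}[Classes]\label{def:classes}
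Let $S$ be a composite bundle of a group that is not an outlier. Let $t$ be $v(S)$ rounded down to a power of $1+\eps$.
\begin{itemize}
\item $S$ is \emph{fine} if $v(j)\le\rho t$ for all $j\in S$. Its label is $t$.
\item Otherwise $S$ is \emph{coarse}. Let $h\ge1$ be the least integer such that every good after position $h$ in the greedy order has $d_S(j)\le\omega v(S)/h$. The first $h$ goods form the \emph{head} $H_S$, and the rest form the \emph{tail} $T_S$. Let $b$ be $v(H_S)$ rounded down to a power of $1+\eps$. The label of $S$ is $(t,h,b)$.
\end{itemize}
A \emph{class} consists of the bundles of one group with one label. The \emph{nominal value} of a bundle in a class is $t$. That of an outlier is its value, and that of a simple bundle is the value of its best good.
\end{definition}

For each $\ell<h$, the good in position $\ell+1$ has $d_S(j)>\omega v(S)/\ell$. Summing gives $h\le e^{1/\omega}$. Also $\rho t/2\le b\le t$, and $t\in[t_G/(2\Lambda),\Lambda t_G]$. Thus each group has at most $\Gamma$ classes, where $\Gamma$ depends only on $\eps$.

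\paragraph{Sorting.}
Lay out the measure $y^G$ on the interval $[0,|G|]$ in non-increasing order of nominal value, keeping each class contiguous. Hand the successive unit intervals to the agents of $G$ in non-increasing order of weight. Agent $i$ obtains a distribution $\nu_i$ on bundles. She is \emph{pure} if her interval lies within one class, and \emph{mixed} otherwise. Mixed agents hold at most two units of mass from each class.

The \emph{target} $\psi_i$ of a light agent is the expected logarithm of the nominal value under $\nu_i$. For a heavy agent, $\psi_i=\sum_Sy_{iS}\log f_i(S)$. Passing to nominal values lowers each logarithm by at most $2\eps$. By the rearrangement inequality, sorting does not lower the weighted sum. Hence
\begin{equation}\label{eq:targets}
\sum_i\eta_i\psi_i\ge\LP-\xi-2\eps.
\end{equation}

\subsection{Structure of Coarse Classes}\label{sec:coarse}

Fix a coarse class with label $(t,h,b)$ and $n'\ge1$ pure agents. Let $\nu$ be the average of their distributions, so that $n'\nu\le y^G$. We first treat the tails. Put
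\[\tau=\frac{2\omega t}h,\qquad \theta=\frac b{Kh},\qquad Q=\frac{64Kh}\rho,\qquad \sigma_j=\E_{S\sim\nu}\big[d_S(j)\,\one\{j\in T_S\}\big].\]
Every $j\in T_S$ has $d_S(j)\le v(j\mid H_S)\le\tau$. Moreover $\sum_j\sigma_j\le2t$, $Q\tau\le\eps t$ and $Q\theta\ge32t$.

The goods of a tail are small only in the presence of its own head. We look for one set that plays this role for nearly all tails at once. This set is used only to define a valuation, and is not allocated.

\begin{definition}[Context]
For $C\subseteq M'$ let $F_C=\{j:v(j\mid C)>\theta\}$. The set $C$ is a \emph{context} of the class if $|C|\le Q$ and $\sum_{j\in F_C}\sigma_j\le\eps t$.
\end{definition}

\begin{lemma}\label{lem:context}
The pure agents of all coarse classes without a context have total weight at most $\xi$.
\end{lemma}
\begin{proof}
Consider such a class. Make $h/\omega$ independent draws, each yielding good $j$ with probability $\sigma_j/(2t)$, and nothing with the remaining probability. In the part $n'\nu$ of $y^G$, replace each bundle $S$ by the union of $H_S$ with the drawn goods. Good $j$ is drawn with probability at most $\sigma_j/\tau\le\Pr_\nu[j\in T_S]$, so no load increases.

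Scan the draws, starting from $C=\emptyset$, and add a drawn good to $C$ if it lies in $F_C$. As there is no context, each draw is added with probability at least $\eps/2$ while $|C|<Q$. The expected number of draws needed to reach $|C|=Q$ is thus at most $2Q/\eps$. By Markov's inequality, $h/\omega$ draws fall short with probability at most $2Q\omega/(\eps h)=\rho$.

So the new bundle has value at least $Q\theta\ge32t$ with probability at least $1-\rho$. It always has value at least $v(H_S)\ge\rho t$. The old value was at most $2t$, so the expected logarithm grows by at least $(1-\rho)\log32+\rho\log\rho-\log2\ge2$. All weights in $G$ exceed $w_G/2$. Hence the objective gains at least $w_Gn'$, which is at least the weight of the pure agents of the class. The total gain over all such classes is at most $\xi$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $C$ be a context, let $u=v(\cdot\mid C)$, and let $z$ be the marginal vector of $T_S\setminus F_C$ for $S\sim\nu$. Then $u(j)\le\theta$ on $\supp z$, and $b+u^+(z)\ge(1-3\eps)t$.
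\end{lemma}
\begin{proof}
The first claim is the definition of $F_C$. Let $T'=T_S\setminus F_C$. By submodularity and Lemma~\ref{lem:gs}(b),
\[u(T')\ge v(T'\mid H_S\cup C)\ge v(T'\mid H_S)-Q\tau\ge\sum_{j\in T'}d_S(j)-\eps t.\]
Also $\sum_{j\in T_S}d_S(j)=v(S)-v(H_S)\ge t-(1+\eps)b$. Taking expectations gives $u^+(z)\ge t-(1+\eps)b-2\eps t$. The claim follows since $b\le t$.
\end{proof}

We turn to the heads. Put
\[\delta=\frac{\eps b}{h^2},\qquad L=\frac{16h}{\eps\rho},\qquad B=3L^2h,\qquad \alpha=\frac1{Lh(2B)^h},\qquad D=\frac{4h^4}{\eps\rho}.\]

\begin{definition}[Robustness]
A distribution $\pi$ on goods is \emph{robust} if for every set $H$ with $|H|<h$ and every $x\in\supp\pi$,
\[\Pr_{j\sim\pi}\big[v(H+j)<v(H+x)-\delta\big]\le\alpha.\]
For a nonempty family $\mathcal S\subseteq\supp\nu$ and $\ell\in[h]$, let $\pi_\ell$ be the distribution of the $\ell$-th greedy good of a bundle drawn from $\nu(\cdot\mid\mathcal S)$. The family is \emph{robust} if $\pi_1,\dots,\pi_h$ are robust.
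\end{definition}

The next lemma is the regularity lemma that replaces the rounding of values.

\begin{lemma}\label{lem:robust}
Every nonempty family $\mathcal S\subseteq\supp\nu$ has a robust subfamily of measure at least $\alpha^D\nu(\mathcal S)$. It can be found in time $|I|^{O_\eps(1)}$.
\end{lemma}
\begin{proof}
The potential $\sum_\ell g_h(\supp\pi_\ell)$ lies in $[0,2h^2t]$, because every good involved has value at most $2t$. Test robustness by enumerating $\ell$, $H$ and $x$. If a test fails, keep only the bundles whose $\ell$-th good $j$ has $v(H+j)<v(H+x)-\delta$. This keeps more than an $\alpha$ fraction of the measure. By Lemma~\ref{lem:gs}(c), the $\ell$-th term of the potential drops by more than $\delta\ge\eps\rho t/(2h^2)$. No other term grows. So there are at most $D$ rounds.
\end{proof}

\paragraph{Boxes.}
Suppose that the class has a context. While the bundles not yet extracted have mass at least $B\alpha^{-D}/\xi$ under $n'\nu$, extract from them a robust family $\mathcal S$ by Lemma~\ref{lem:robust}. Its mass $n'\nu(\mathcal S)$ is at least $B/\xi$. Form $\lfloor n'\nu(\mathcal S)/B\rfloor$ \emph{boxes} from it. Each box receives the measure $B\nu(\cdot\mid\mathcal S)$ and $B$ pure agents of the class who are not yet in a box.

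The measure that is not used by boxes has mass at most $\xi n'+\Gamma'$, where $\Gamma'\ge1$ is the maximum of $B\alpha^{-D}/\xi$ over $h\le e^{1/\omega}$. This mass equals the number of pure agents of the class who are in no box. We call them \emph{leftover} agents and divide the unused measure equally among them. In a coarse class without a context, all pure agents are leftover and keep their distributions.

We now fix $\kappa=\xi/(4\Gamma\Gamma')$. For a mixed agent $i$, let $\beta_i$ be the probability under $\nu_i$ of a composite bundle. By Lemmas~\ref{lem:outliers} and~\ref{lem:context} and by~\eqref{eq:groups},
\begin{align}
\sum_{i\text{ mixed}}\eta_i\beta_i&\le\sum_Gw_G(o_G+2\Gamma)\le2\xi+4\kappa\Gamma\le3\xi,\label{eq:mixed}\\
\sum_{i\text{ leftover}}\eta_i&\le\xi+\sum_Gw_G\big(\xi|G|+\Gamma\Gamma'\big)\le4\xi.\label{eq:leftover}
\end{align}

\subsection{The PTAS}

We create the following players. Unless stated otherwise, a flexible player has parameter $1/\eps$, so that the condition in Theorem~\ref{thm:round}(ii) reads $c\ge K\theta$.

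\begin{itemize}
\item \emph{A heavy agent $i$} has one flexible player, with valuation $v_i(\cdot\mid H_i)$. Its vector is the marginal vector of $S\cap A_i$ for $S\sim y_i$.

\item \emph{A mixed agent, or a pure agent of a fine class,} is treated as follows. Under her distribution $\nu_i$, let $\beta$ be the probability of a composite bundle, and let $\varphi_j$ be the probability of a composite bundle containing $j$. Let $\varphi'\le\varphi$ have total $\beta$, filled in non-increasing order of $v(j)$. The agent has a unit player whose vector has entries
\[\varphi'_j+\Pr[S\text{ is simple and its first greedy good is }j].\]
She also has a flexible player with valuation $v$ and vector $\varphi-\varphi'$.

\item \emph{A leftover agent} has one unit player. Its vector is the distribution of the first greedy good under her share of the measure.

\item \emph{A box} with distributions $\pi_1,\dots,\pi_h$ gives each of its agents a unit player with vector $\pi_1$, and a flexible player with the valuation and vector of Lemma~\ref{lem:tail}. In addition, for $\ell=2,\dots,h$, the box has a \emph{pool}. This is a flexible player with the GS valuation $\min\{B,|S|\}$, vector $B\pi_\ell$ and parameter $L$.
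\end{itemize}

These vectors use disjoint parts of the load of $y$, so they form a fractional allocation.

\begin{algorithm}[ht]
\caption{Approximation scheme for MNW with GS valuations}\label{alg:ptas}
\textbf{Input:} An instance and a set $N_0$ with $\dv(N\setminus N_0)\le\kappa$\\
\textbf{Output:} An allocation $\x$
\begin{algorithmic}[1]
\For{each guess $(H_i)_{i\in N_0}$ whose LP is feasible}
\State Compute $y$ by Lemma~\ref{lem:lp}. Form the groups and classes, and sort.
\State Search for contexts by enumeration. Form the boxes and the players.
\State Apply Theorem~\ref{thm:round} to all players together.
\State Give each agent the goods of her players, and give $H_i$ to each heavy agent $i$.
\State Distribute the pools of each box as described below.
\EndFor
\State \Return the best allocation found, comparing $\log\NW$ up to an additive error $\eps$.
\end{algorithmic}
\end{algorithm}

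To distribute the pools of a box, take its $B$ agents in an independent, uniformly random order. Suppose that the unit player of the current agent received $j_1$. Since $j_1\in\supp\pi_1$, the family of the box has a bundle with head $(j_1,x_2,\dots,x_h)$. For $\ell=2,\dots,h$ in turn, the agent replaces $x_\ell$ in this list by an untaken good of pool $\ell$, and takes that good. She chooses it so that the value of the listed set drops by at most $h\delta$. If there is no such good, she \emph{fails} and stops.

\begin{lemma}\label{lem:heads}
An agent in a box fails with probability at most $\eps\rho$. If she does not fail, she obtains a set $H'$ of $h$ goods with $v(H')\ge(1-\eps)b$.
\end{lemma}
\begin{proof}
The second claim holds because $v(H')\ge b-h^2\delta$. For the first, fix a pool $\ell$. Let $R$ be its bundle and $X=\supp\pi_\ell$.

Let $J_1,\dots,J_h$ be independent samples from $\pi_\ell$. List a nonempty set attaining $g_h(X)$ as an $h$-tuple, with repetitions if necessary, and replace its entries one by one by $J_1,\dots,J_h$. By robustness, each replacement loses more than $\delta$ with conditional probability at most $\alpha$. Hence the family $\mathcal F$ of $h$-element subsets of $X$ with value below $g_h(X)-h\delta$ satisfies
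\[h!\sum_{F\in\mathcal F}\prod_{j\in F}\pi_\ell(j)=\Pr\big[\{J_1,\dots,J_h\}\in\mathcal F\big]\le h\alpha.\]
Call the pool \emph{bad} if there are $H$ with $|H|<h$ and $x\in X$ for which
\[Z=\{j\in R:v(H+j)<v(H+x)-h\delta\}\]
has at least $3Lh=B/L$ goods. In that case Lemma~\ref{lem:gs}(c) gives $g_h(Z)<g_h(X)-h\delta$, so all $h$-element subsets of $Z$ lie in $\mathcal F$. By Theorem~\ref{thm:round}(iii), the pool is bad with probability at most $(2B)^hh\alpha=1/L$.

Next let $U=\min\{B,|R|\}$. The vector $B\pi_\ell\in[0,1]^M$ has total $B$, so it is the marginal vector of a random set of size exactly $B$. Theorem~\ref{thm:round}(ii) with $c=B\ge3L^2$ gives $\E[(B-U)/(B+U)]\le7/L$. Thus $\E[B-U]\le14B/L$.

If the pool is not bad, then an agent in position $p\le U-B/L$ finds a suitable good in it, whatever her current list is. Indeed, fewer than $B/L$ goods are unsuitable and at most $p-1$ are taken. Her position exceeds $U-B/L$ with probability at most $15/L$. Summing over the pools, she fails with probability at most $16h/L=\eps\rho$.
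\end{proof}

Let $\x$ be the allocation produced for the correct guess. The \emph{loss} of agent $i$ is $\psi_i-\E\log v_i(\x_i)$.

\begin{lemma}\label{lem:loss}
The loss is at most $14\eps$ for heavy agents, agents in boxes and pure agents of fine classes. It is at most $K\sqrt{\beta_i}$ for a mixed agent $i$, and at most $1/\rho$ for a leftover agent.
\end{lemma}
\begin{proof}
Let $V$ be the agent's final value. If she has a flexible player $a$, write $U=u_a(R_a)$, $\mu=u_a^+(z_a)$ and $\Phi=(c+\mu)/(c+U)$. In each case we choose $c$ so that Theorem~\ref{thm:round}(ii) applies and gives $\E\,\Phi\le1+7\eps\le2$. We repeatedly use $\log\Phi\le\Phi-1$.

\emph{Heavy agents.} Take $c=v_i(H_i)$, which is allowed by the definition of $A_i$. Then $V=c+U$, and $\psi_i\le\log(c+\mu)$ by Jensen's inequality. The loss is at most $\E\log\Phi\le7\eps$.

\emph{Leftover agents.} The target is $\log t$. The unit player receives the first good of a coarse bundle, so $V\ge\rho t$.

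\emph{Agents in boxes.} The target is $\log t$. Take $c=b\ge K\theta$. If the agent does not fail, then submodularity, Lemma~\ref{lem:gs}(b) and Lemma~\ref{lem:heads} give
\[V\ge v(H')+v(R_a\mid C\cup H')\ge(1-\eps)b+U-h\theta\ge(1-2\eps)(b+U).\]
By Lemma~\ref{lem:tail}, it follows that $\log(t/V)\le\log\Phi-\log\big((1-2\eps)(1-3\eps)\big)\le\Phi-1+6\eps$. If she fails, her unit player still ensures $V\ge\rho t$, so $\log(t/V)\le1/\rho-1$. Since $\Phi\ge0$, in both cases
\[\log(t/V)\le\Phi-1+6\eps+\one\{\text{she fails}\}/\rho.\]
The expectation is at most $7\eps+6\eps+\eps=14\eps$.

It remains to treat mixed agents and pure agents of fine classes. If $\beta=0$, the unit player alone meets the target in expectation, so let $\beta>0$. A composite bundle has at least two goods of positive value. Hence $\mu>0$, and the least value $\theta'$ of a good in $\supp\varphi'$ is positive. Goods in $\supp(\varphi-\varphi')$ have value at most $\theta'$, so we may take $c=K\theta'$. Whenever the unit player's good lies in $\supp\varphi'$,
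\begin{equation}\label{eq:V}
V\ge\max\{\theta',U\}\ge\frac{c+U}{K+1}.
\end{equation}
For the analysis, draw $S\sim\nu_i$. If $S$ is composite, put each $j\in S$ into $S'$ with probability $\varphi'_j/\varphi_j$, and into $S''$ otherwise. If $S$ is simple, let $S'=S''=\emptyset$. The marginal vectors of $S'$ and $S''$ are $\varphi'$ and $\varphi-\varphi'$. In particular $\E\,v(S'')\le\mu$.

\emph{Pure agents of fine classes.} Here $\beta=1$, inequality~\eqref{eq:V} always holds, and $c\le K\rho t$. By subadditivity, $\mu\ge\E\,v(S)-\sum_j\varphi'_jv(j)\ge(1-\rho)t$. Therefore
\[\log\frac{c+U}V\le\frac cV\le\frac{(K+1)c}{c+\mu}\,\Phi\le\frac{(K+1)K\rho}{1-\rho}\,\Phi\le\frac\eps2\,\Phi.\]
Since $\log\frac tV=\log\frac t{c+\mu}+\log\Phi+\log\frac{c+U}V$, the loss is at most $2\rho+7\eps+\eps\le9\eps$.

\emph{Mixed agents.} Let $W=\mu/\beta$. For composite $S$, subadditivity gives
\[\log v(S)\le\log\Big(W+v(S'')+\sum_{j\in S'}v(j)\Big)\le\log W+\frac{v(S'')}W+\sum_{j\in S'}\log\Big(1+\frac{v(j)}W\Big).\]
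As $\sum_j\varphi'_j=\beta$, composite bundles contribute at most $\beta+\sum_j\varphi'_j\log(W+v(j))$ to $\psi_i$.

Let $J$ be the unit player's good. By Theorem~\ref{thm:round}(i), an auxiliary coin lets us define an event $\mathcal E$ of probability $\beta$ with $\Pr[\mathcal E,\,J=j]=\varphi'_j$ for all $j$. Then $\E[\one_{\mathcal E^c}\log v(J)]$ is exactly the contribution of simple bundles to $\psi_i$. Using $V\ge v(J)$, then~\eqref{eq:V}, and then Jensen's inequality conditionally on $\mathcal E$, we bound the loss by
\[\beta+\E\left[\one_{\mathcal E}\log\frac{W+v(J)}V\right]\le\beta+\E\left[\one_{\mathcal E}\log\Big(1+\frac{(K+1)\Phi}\beta\Big)\right]\le\beta+\beta\log\Big(1+\frac{2(K+1)}{\beta^2}\Big).\]
Finally, $\log(1+s)\le4s^{1/4}$ for $s\ge0$. So the loss is at most $\big(1+4(2K+2)^{1/4}\big)\sqrt\beta\le K\sqrt\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
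By Lemma~\ref{lem:loss}, the Cauchy--Schwarz inequality, \eqref{eq:mixed} and~\eqref{eq:leftover}, the weighted sum of the losses is at most
\[14\eps+K\sqrt{3\xi}+4\xi/\rho\le16\eps.\]
With~\eqref{eq:targets}, the allocation for the correct guess satisfies
\begin{equation}\label{eq:final}
\E\log\NW(\x)\ge\LP-19\eps\ge\log\OPT-19\eps.
\end{equation}
The random variable $\log\OPT-\log\NW(\x)$ is nonnegative. By Markov's inequality it is at most $38\eps$ with probability at least $1/2$. In that event the output of Algorithm~\ref{alg:ptas} has Nash welfare at least $(1-40\eps)\OPT$.

There are at most $(m+1)^{K|N_0|}$ guesses. For each, $y$ has polynomial support, the enumerated sets have size bounded in terms of $\eps$, and there are $O(n)$ players with parameters bounded in terms of $\eps$. So each guess takes time $|I|^{O_\eps(1)}$.
\end{proof}

With $N_0=\emptyset$, inequality~\eqref{eq:final} also has a structural meaning. For GS valuations, the integrality gap $e^{\LP}/\OPT$ of the configuration LP tends to one as $\dv(N)$ tends to zero, uniformly in the number of goods and in the valuations.

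\section{Limits of Tractability}

A padding argument shows that Corollary~\ref{cor:ptas}(a) allows as many types as possible.

\begin{theorem}\label{thm:apx}
For every constant $\gamma>0$, the MNW problem is APX-hard for $n$ symmetric agents with additive valuations of at most $\gamma n$ types.
\end{theorem}
\begin{proof}
The problem is APX-hard for symmetric additive agents~\cite{Lee}. Given such an instance with $n_0$ agents, add $\lceil(n_0+1)/\gamma\rceil$ agents and equally many goods. New agents value new goods at $1$ and old goods at $0$. Old agents value new goods at $0$. There are at most $n_0+1\le\gamma n$ types. The product of the new agents' utilities is at most one, and it equals one when each gets a new good. So an $r$-approximation for the padded instance gives an $r^{n/n_0}$-approximation for the original one, and $n/n_0$ is bounded by a constant.
\end{proof}

Corollary~\ref{cor:ptas}(a) also needs some condition on the weights. If the new agents share a total weight of $1/2$, we may add polynomially many of them, and the problem stays APX-hard with $n^\gamma$ types. The choice of objective matters too. Max-min welfare with additive valuations is NP-hard to approximate better than $1/2$~\cite{BD}. Padding with new goods that are very valuable to the new agents preserves this with $n^\gamma$ types.

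Next we show that the approximation scheme cannot be made fully polynomial. The proof hides a set of prescribed weight in a paving matroid, an idea used by Doron-Arad, Kulik and Shachnai~\cite{DKS} for budgeted matroid problems.

\begin{theorem}\label{thm:nofptas}
In the value oracle model there is no FPTAS, even a randomized one, for the MNW problem with two symmetric agents who have the same GS valuation.
\end{theorem}
\begin{proof}
Let $M=[4s]$, $a(S)=\sum_{j\in S}j$ and $A=a(M)/2$. Let $\mathcal H$ be the family of $2s$-element sets with $a(S)=A$. It is closed under complements. It has at least $\binom{2s}s$ members, since it contains the union of any $s$ pairs $\{j,4s+1-j\}$.

No two members of $\mathcal H$ differ by a single swap. So for each $\mathcal H'\subseteq\mathcal H$, the function $r(S)=\min\{|S|,2s\}-\one\{S\in\mathcal H'\}$ is the rank function of a sparse paving matroid. Matroid rank functions are GS, and adding an additive function preserves~\eqref{eq:gs}. Thus $a+r$ is GS. For $P\in\mathcal H$, let $v_P$ be this valuation with $\mathcal H'=\mathcal H\setminus\{P,M\setminus P\}$.

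Put $W=A+2s$. Under $v_P$ the two utilities sum to at most $2W$. Both equal $W$ only if both bundles are bases of weight $A$, that is, only for the partition $\{P,M\setminus P\}$. Every other allocation has utility product at most $W^2-1$. For $\eps=1/(4W^2)$, a $(1-\eps)$-approximation must therefore output this partition.

The valuation $v_P$ differs from the one with $\mathcal H'=\mathcal H$ only at $P$ and $M\setminus P$. For uniformly random $P$, an algorithm making $q$ queries thus succeeds with probability at most $2(q+1)/\binom{2s}s$. Since $1/\eps=O(s^4)$, an FPTAS would make only polynomially many queries in $s$.
\end{proof}

\section{Discussion}
For symmetric agents with gross substitutes valuations, a sublinear number of types gives a randomized PTAS for Nash welfare, and a linear number gives APX-hardness. With arbitrary weights, a constant number of types gives a randomized PTAS. In both cases the reason is that the configuration LP becomes almost exact once a few goods of a few heavy agents are fixed.

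We did not optimize the constants, and the scheme is of theoretical interest only. Three questions remain. Can the exponent of the running time be made independent of $\eps$? Can the Markov chain of Theorem~\ref{thm:round} be derandomized? And how fast does the integrality gap tend to one as the diversity tends to zero?

\end{document}
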